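\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\title{DRESS and the CFI Staircase: One Card Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\maketitle

\begin{abstract}
Castrillo Velilla's CFI Staircase Theorem asserts that $\Delta^k$-DRESS separates the two Cai--F\"urer--Immerman graphs over $K_{k+3}$ for every $k\ge0$. Its proof starts from the premise that DRESS is at least as strong as $2$-WL. We derive the theorem from that premise in a few lines, for all $k$, by deleting a clique and looking for a triangle.

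The premise, however, is false. We therefore give a second, longer proof from the DRESS equation alone. It covers $k=0$ and all sufficiently large $k$. We do not obtain an unconditional proof for the finitely many remaining depths.
\end{abstract}

\section{Introduction}

\subsection{Background: DRESS and the CFI Staircase}

DRESS \cite{dss,dress} iterates a non-linear rule on the edges of a graph and records the sorted limit values. The invariant $\Delta^k$-DRESS records these values for every \emph{card}, that is, every subgraph left by deleting $k$ vertices. Floating-point experiments for $k\le3$ found that it separates the Cai--F\"urer--Immerman (CFI) pair over $K_{k+3}$ \cite{dress}. The CFI Staircase Theorem \cite[Theorem~11]{source} asserts this for every $k$.

\subsection{Earlier Work}

The argument in \cite{source} combines a deck separation theorem, a pebble game and an induction on $k$. It imports one statement about the strength of DRESS \cite[Theorem~3]{source}:
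\begin{quote}
\textbf{The $2$-WL premise.} DRESS separates every pair of graphs that the two-dimensional Weisfeiler--Leman test separates.
\end{quote}
There are two difficulties. The inductive step uses that $\Delta^{k-1}$-DRESS dominates $(k+1)$-WL, whereas the statement being proved concerns a single pair of graphs. Moreover, the premise is false (Proposition~\ref{prop:premise}). Theorem~3 of \cite{dress} claims only an empirical equivalence.

Our short proof has known ingredients. F\"urer \cite{furer} observed that a $4$-clique separates the CFI pair over $K_4$. Yan et al.\ \cite{yan} treat cliques of every size, and count them by rooting some of their vertices. Reading the neighbors of a deleted vertex from their degrees is a standard device, used for example in \cite{esan}, and it plays the role of the ``virtual pebble'' of \cite{source}. Our second proof uses Rice's integral for finite differences \cite{rice} and the contour of singularity analysis \cite{fo}.

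\subsection{Contribution of This Paper}

\begin{enumerate}
\item \textbf{(Short proof, all $k$).} The staircase holds for every invariant that is at least as strong as $2$-WL (Theorem~\ref{thm:short}). This replaces the whole derivation in \cite{source}, with no lemmas, game or induction.
\item \textbf{(Counterexamples).} The $2$-WL premise fails, and so does the WL-Deck Separation conjecture of \cite{source} (Section~\ref{sec:gap}).
\item \textbf{(Unconditional, large $k$).} The staircase holds for DRESS itself when $k=0$ or $k\ge k_0$, for some constant $k_0$ (Theorem~\ref{thm:main}).
\end{enumerate}
This falls short of a simple unconditional proof for every $k$. The proof of Theorem~\ref{thm:main} is longer than the argument in \cite{source}, we have not computed $k_0$, and the range $1\le k<k_0$ is not covered.

\section{Preliminaries}

\subsection{DRESS}

We write the DRESS update with vertex weights $\mu$, and with the loop values $d_{uu}=2$ substituted. For an edge $uv$,
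\begin{equation}\label{eq:dress}
\Phi_\mu(d)_{uv}=\frac{4+2d_{uv}+\sum_{w\sim u,\,w\sim v}\mu_w(d_{uw}+d_{vw})}{\|u\|\,\|v\|},
\qquad \|u\|^2=2+\sum_{w\sim u}\mu_wd_{uw}.
\end{equation}
The DRESS fingerprint is the sorted limit of the iteration with $\mu\equiv1$, started at the all-ones vector $\one$. As in \cite{source}, the definition presupposes that the limit exists. We prove convergence for the two cards that decide the outcome. If $\mu$ is the indicator of an induced subgraph, then \eqref{eq:dress} restricts to DRESS on that subgraph.

\subsection{Deletion and WL}

\begin{definition}
For a graph invariant $\mathcal F$, let $\Delta^k\mathcal F(G)$ be the multiset of the values $\mathcal F(G\setminus S)$ over all $k$-sets $S\subseteq V(G)$. When $\mathcal F$ is the DRESS fingerprint, this is $\Delta^k$-DRESS.
\end{definition}

By \cite{cfi}, $j$-WL separates two graphs if and only if some sentence of first-order logic with counting quantifiers and $j+1$ variables does. This is the numbering used in the staircase of \cite{source}, where $2$-WL separates two triangles from a hexagon.

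\subsection{CFI Graphs}

Fix $n\ge3$ and signs $\pi_i$ and $\eta_{ij}=\eta_{ji}$, for distinct $i,j\in[n]$. The \emph{gadget} $\Gamma_i$ consists of the $\pm1$-vectors $u=(u_j)_{j\ne i}$ with product $\pi_i$. Vertices $u\in\Gamma_i$ and $v\in\Gamma_j$ are adjacent when $i\neq j$ and $u_jv_i=\eta_{ij}$.

Negating coordinate $j$ throughout $\Gamma_i$ is an isomorphism onto the graph with $\pi_i$ and $\eta_{ij}$ reversed. Such moves can make every $\eta_{ij}$ equal to $1$. Used in pairs, they can then make every $\pi_i$ equal to $1$, except for one chosen index. So the isomorphism type depends only on the \emph{total sign} $\prod_i\pi_i\prod_{i<j}\eta_{ij}$. Total sign $1$ gives $X_n=\mathrm{CFI}(K_n)$, and total sign $-1$ gives $X_n'=\mathrm{CFI}'(K_n)$.

We take $n=k+3$. Both graphs then have $n2^{n-2}$ vertices and are regular of degree
\[
D=(k+2)2^k.
\]

\section{CFI Staircase: Short Proof}

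\begin{theorem}\label{thm:short}
Let $\mathcal F$ be a graph invariant that separates every pair separated by $2$-WL. Then $\Delta^k\mathcal F(X_{k+3})\ne\Delta^k\mathcal F(X'_{k+3})$ for all $k\ge0$.
\end{theorem}

\begin{proof}
With all signs equal to $1$, the all-ones vectors form an $n$-clique in $X_n$. There is no $n$-clique in $X_n'$: it would have one vertex in each gadget, and the product of all its coordinates would equal both $\prod\pi_i$ and $\prod\eta_{ij}$.

Let $N$ be the common number of edges. Deleting a $k$-set $S$ that spans $e(S)$ edges leaves $N-kD+e(S)$ edges. A surviving vertex has degree $D-k$ exactly when it was adjacent to all of $S$. Hence $S$ lies in an $n$-clique if and only if its card has
\begin{center}
$N-kD+\binom k2$ edges and a triangle of vertices of degree $D-k$.
\end{center}
This property is expressible with counting quantifiers and three variables. Some card of $X_n$ has it and no card of $X_n'$ does. The $\mathcal F$-value of that card therefore occurs in only one of the two multisets.
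\end{proof}

\section{The Gap Between DRESS and WL}\label{sec:gap}

\begin{proposition}\label{prop:premise}
DRESS separates $X_3=2C_3$ from $X_3'=C_6$. It does not separate $2C_4$ from $C_8$, although $2$-WL does.
\end{proposition}

\begin{proof}
On a triangle the update is $d\mapsto(4+4d)/(2+2d)=2$. On every longer cycle it is $d\mapsto(4+2d)/(2+2d)$, with limit $\sqrt2$. Three variables suffice to say that two vertices have two common neighbors, which holds in $2C_4$ and fails in $C_8$.
\end{proof}

The other main result of \cite{source} states that $\Delta^k$-DRESS dominates $(k+2)$-WL on all graphs, assuming the WL-Deck Separation conjecture. Its conclusion fails at $k=0$ by Proposition~\ref{prop:premise}. The implication is nevertheless vacuously true, because the first case of the conjecture is false. The example adapts the constructions for vertex marking in \cite{osan,rs}.

\begin{proposition}\label{prop:deck}
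There are graphs separated by $3$-WL whose one-vertex-deleted cards can be matched in $2$-WL-equivalent pairs.
\end{proposition}

\begin{proof}
The graphs $X=X_4$ and $X'=X_4'$ are strongly regular with parameters $(16,6,2,2)$, hence $2$-WL-equivalent. Let $[A,B]$ be the disjoint union of $A$ and $B$ with an apex joined to all its vertices. Put $G=[X,X]\sqcup[X',X']$ and $H=[X,X']\sqcup[X,X']$. Only $G$ has a vertex of degree $32$ with no neighbor in a $4$-clique of vertices of degree $7$. Four variables express this.

Match apexes with apexes, copies of $X$ with copies of $X$, and copies of $X'$ with copies of $X'$. Matched cards become isomorphic once every undamaged $X'$ is replaced by $X$. This replacement preserves the $2$-WL class, since disjoint unions and adding an apex respect $2$-WL-equivalence.
\end{proof}

\section{CFI Staircase: Unconditional Proof for Large \texorpdfstring{$k$}{k}}

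The proof has three parts. We reduce the problem to one card of each graph. We locate the smallest DRESS value on these cards. We then show that the two minima differ, by proving that a $k$-th finite difference does not vanish. From Section~\ref{sec:stab} on, $k$ is large and implied constants are independent of $k$.

\subsection{Reduction to One Card}

\begin{lemma}[Normal Form]\label{lem:normal}
Mark $m<n$ vertices in distinct gadgets of $X_n$. The isomorphism type of the marked graph depends only on the adjacencies among them. The same holds in $X_n'$.
\end{lemma}

\begin{proof}
Renumber the gadgets and negate coordinates so that the marked vertices are the all-ones vectors of $\Gamma_1,\dots,\Gamma_m$. For $i,j\le m$ we now have $\pi_i=1$, and $\eta_{ij}$ records adjacency. Moves in the other gadgets make all remaining signs $1$, except for $\pi_n$, which the total sign determines.
\end{proof}

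Consider a card, and call the gadgets that lose no vertex \emph{free}. Enlarge the original CFI graph to a graph $Y$ by dropping the product condition in the free gadgets. A coordinate $w_j$ of $w\in\Gamma_i$ is \emph{hidden} if $\Gamma_i$ and $\Gamma_j$ are both free. An edge vector $d$ on $Y$ is \emph{blind} if $d_{uv}$ does not depend on the hidden coordinates of $u$ and $v$. Equivalently, $d$ is invariant under the automorphisms that negate coordinate $j$ on $\Gamma_i$ and coordinate $i$ on $\Gamma_j$, for free $\Gamma_i,\Gamma_j$.

Let $\mu$ be the indicator of the card in $Y$. Let $\bar\mu$ equal $\frac12$ on the free gadgets and $\mu$ elsewhere. By symmetry, $\Phi_{\bar\mu}$ preserves blindness. On a free gadget $\Gamma_i$ we have $\mu_w-\bar\mu_w=\frac12\pi_i\prod_jw_j$, which changes sign with each coordinate. This gives the following rule.
\begin{quote}
\textbf{Cancellation.} If $d$ is blind, a sum in \eqref{eq:dress} over $w$ in a free gadget is the same for $\mu$ and $\bar\mu$, unless its adjacency conditions prescribe every hidden coordinate of $w$.
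\end{quote}

Write $[n]=[k]\cup\{a,b,c\}$. Take $\eta_{ij}=-1$ for $i,j\le k$ and $\eta_{ij}=1$ otherwise. Take $\pi_j=1$ for $j\le k$ and $\pi_a=\pi_b=\pi_c=\pm1$. The resulting graphs $G^\pm$ are $X_n$ and $X_n'$ in some order. The all-ones vectors $s_j\in\Gamma_j$, $j\le k$, form an independent set $S$.

\begin{lemma}[One Card]\label{lem:card}
If DRESS separates $G^+\setminus S$ from $G^-\setminus S$, then $\Delta^k$-DRESS separates $X_n$ from $X_n'$.
\end{lemma}

\begin{proof}
The shortest fingerprints come from deleting independent sets. Group these sets by the set $J$ of gadgets they meet. For a given $J$, present the two graphs with identical signs except for one $\pi_i$ with $i\notin J$. The group then consists of the same sets in both graphs.

If $|J|<k$, each vertex of a free gadget has at least three hidden coordinates, so cancellation always applies. The DRESS iterates on both cards are then restrictions of the blind vectors $\Phi_{\bar\mu}^t(\one)$. The two cards also have equally many edges with any given non-hidden coordinates, because an end in $\Gamma_i$ has a hidden coordinate that can be negated without destroying the edge. Their fingerprints therefore agree.

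The groups with $|J|=k$ contribute the same positive number of cards to each side. By Lemma~\ref{lem:normal}, these are copies of $G^+\setminus S$ on one side and of $G^-\setminus S$ on the other.
\end{proof}

\subsection{Stability and the Smallest Value}\label{sec:stab}

From now on the free gadgets are $\Gamma_a,\Gamma_b,\Gamma_c$, and we work in $Y$. Let $\nu^\pm$ be the indicators of $G^\pm$, and let $\bar\nu$ be their mean. Put $\mu^\pm=\nu^\pm-\one_S$ and $\bar\mu=\bar\nu-\one_S$.

Let $\nu$ be any of $\nu^+,\nu^-,\bar\nu$. Under $\nu$, each gadget has weight $2^{k+1}$, and any $k+1$ of its coordinates are independent uniform signs. So every neighborhood has weight $D$, and the common neighborhood of every edge has weight $\lambda=(k+1)2^{k-1}$. Hence $\Phi_\nu$ fixes the constant $d_0=1+O(1/k)$ that solves $Dd_0^2=4+2\lambda d_0$.

Put $e_{vw}=1$ if $v\sim w$ and $e_{vw}=-1$ otherwise, and let $\Ex$ denote a $\nu$-average. Let $\kappa(v,z)$ be the mean over $h$ of $v_hz_h$ if $v$ and $z$ share a gadget, and $0$ otherwise. For adjacent $u,v$ and any $z$, averaging over each gadget that contains none of $u,v,z$ gives
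\begin{equation}\label{eq:corr}
\Ex_{w\sim u}\,e_{vw}=O(1/k),\qquad \Ex_{w\sim u}\,e_{vw}e_{zw}=\kappa(v,z)+O(1/k).
\end{equation}
Differentiating \eqref{eq:dress} shows that the derivative $L$ of $\Phi_\nu$ at $d_0$ satisfies
\begin{equation}\label{eq:L}
(L\delta)_{uv}=\tfrac12\Ex_{w\sim u}\,e_{vw}\delta_{uw}+\tfrac12\Ex_{w\sim v}\,e_{uw}\delta_{wv}+O(\|\delta\|_\infty/k).
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
We have $\|(I-L)^{-1}\|_\infty=O(1)$. There is a constant $\gamma>0$ such that, for complex weights with $\|\mu-\nu\|_1\le\gamma D$, the iterates $\Phi_\mu^t(\one)$ converge to a fixed point $d(\mu)$. Here $d(\nu)=d_0$, and the entries of $d(\mu)$ have first partial derivatives $O(1/D)$ and second partial derivatives $O(1/D^2)$.
\end{lemma}

\begin{proof}
Regard the two main terms of \eqref{eq:L} as operators $L_1,L_2$ on functions of ordered edges. Each has norm at most $\frac12$. By \eqref{eq:corr},
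\[
(L_1^2\delta)_{uv}=\tfrac14\Ex_{z\sim u}\bigl[\delta_{uz}\,\Ex_{w\sim u}\,e_{vw}e_{zw}\bigr]=O(\|\delta\|_\infty/k),
\]
since $z$ shares a gadget with $v$ with probability $1/(k+2)$. The same bound holds for $L_2^2$. Thus $\|L^2\|_\infty\le\frac12+O(1/k)$, which proves the first claim.

On the complex region $\|d-d_0\|_\infty<\frac14$, $\|\mu-\nu\|_1/D<\frac14$, every $\|u\|^2/D$ is within $\frac23$ of $1$. So $\Phi$ is holomorphic and uniformly bounded there. By Cauchy's estimates, its first two derivatives are $O(1)$ in these norms on the region of half the size.

Consequently, if $\gamma$ is small and $\|\mu-\nu\|_1\le2\gamma D$, then $\Phi_\mu^2$ is a $\frac34$-contraction of a ball of fixed radius about $d_0$ into itself. This ball contains $\one$. The fixed point is within $O(\gamma)$ of $d_0$, so its image under $\Phi_\mu$ also lies in the ball, and equals it by uniqueness. Convergence is uniform in $\mu$, so $d(\mu)$ is holomorphic and bounded. Cauchy's estimates give the derivative bounds.
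\end{proof}

Put $d^\pm=d(\mu^\pm)$ and $\bar d=d(\bar\mu)$. All three are $d_0+O(k/D)$. The vector $\bar d$ is blind, and invariant under permutations of $[k]$ and of $\{a,b,c\}$.

A \emph{core edge} is one whose ends are both adjacent to all of $S$. Its ends lie in free gadgets and have coordinates $1,\dots,k$ equal to $1$. Both $G^+$ and $G^-$ have core edges, and $\bar d$ takes the same value on all of them.

\begin{lemma}[Minimum]\label{lem:min}
The minimum of $d^\pm$ over the edges of $G^\pm\setminus S$ is attained on a core edge.
\end{lemma}

\begin{proof}
Take $\nu=\nu^\pm$. For a vertex $s$, let $\psi^s$ be $-D\,\partial d/\partial\mu_s$ at $\nu$. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:taylor}
d^\pm=d_0+\frac1D\sum_{s\in S}\psi^s+O(k^2/D^2).
\end{equation}
Write $x_u=\one[u\sim s]$ and $\kappa_u=\kappa(u,s)$, and put
\[
\phi_{uv}=\tfrac12(x_u+x_v)-2x_ux_v,\qquad
\phi'_{uv}=\tfrac12(\tfrac14-x_u)\kappa_v+\tfrac12(\tfrac14-x_v)\kappa_u.
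\]
Differentiating the fixed-point equation gives $(I-L)\psi^s=\phi+O(1/k)$. On every edge $\kappa_u\kappa_v=0$, so \eqref{eq:corr} and \eqref{eq:L} give $L\phi=\phi'+O(1/k)$ and $L\phi'=O(1/k)$. Therefore $\psi^s=\phi+\phi'+O(1/k)$.

If $u,v,s$ form a triangle of $G^\pm$, then $\psi^s_{uv}=-1+O(1/k)$. By Lemma~\ref{lem:normal}, this value is exactly the same for all triangles. For any other edge, $\phi_{uv}\ge0$ and $|\phi'_{uv}|\le\frac38$. So the sum in \eqref{eq:taylor} is smaller by at least $\frac12$ on core edges than on all others, and this outweighs the error term.
\end{proof}

\subsection{A Finite Difference}

For $Z\subseteq[k]$, let $v_Z\in\Gamma_a$ have coordinate $-1$ exactly on $[k]\setminus Z$. Let $u\in\Gamma_b$ have $u_a=1$, so that it is adjacent to every $v_Z$, and let $pk$ be its number of neighbors in $S$. By symmetry,
\[
g(p)=\sum_{Z\subseteq[k]}(-1)^{k-|Z|}\,\bar d_{uv_Z}
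\]
depends only on $p$. This is the sum that escapes cancellation. To estimate it, we make $|Z|/D$ a complex variable $\tau$.

Put $r_w=\|w\|/\sqrt D$, computed from $\bar\mu$ and $\bar d$. Let $r(t)$ be the common value of $r_{v_Z}$ for $|Z|=t$. On $\Omega=\{(r,\tau)\in\mathbb C^2:\Re r>0,\ \tau\ne2r\}$ define
\[
Q=\frac{r^2+1}{2r-\tau},\qquad
E=r^2-\frac{r^2+1-\tau}{2r}+\tau Q,\qquad
F_p=\frac{r^2+1-(2p-1)\tau Q-2p\tau}{2r}.
\]

\begin{lemma}[Interpolation]\label{lem:interp}
There are rational functions $E_k,F_{k,p}$ of $(r,\tau)$, with real coefficients, such that
\[
E_k\bigl(r(t),t/D\bigr)=0\quad(0\le t\le k),\qquad
g(p)=\sum_{t=0}^k(-1)^{k-t}\binom kt F_{k,p}\bigl(r(t),t/D\bigr).
\]
On each compact subset of $\Omega$ they are holomorphic for large $k$, with $E_k=E+O(1/k)$ and $F_{k,p}=F_p+O(1/k)$ uniformly in $p$.
\end{lemma}

\begin{proof}
\textit{Step 1 (the equation at $v_Z$).} For $w\in\Gamma_j$ and distinct $h,l\ne j$, put
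\[
M_h(w)=\sum_{z\in\Gamma_h,\,z\sim w}\bar\mu_z\bar d_{wz},\qquad
B_{hl}(w)=\sum_{z\in\Gamma_h,\,z\sim w}\bar\mu_z\bar d_{wz}\,\eta_{hl}z_l.
\]
We have $\one[z\sim w]=\frac12(1+\eta_{hj}z_jw_h)$ and $\sum_hM_h(w)=Dr_w^2-2$. So for $v=v_Z$, $r=r_v$ and any neighbor $w\in\Gamma_j$ of $v$, the fixed-point equation reads
\begin{equation}\label{eq:local}
\bar d_{vw}=\alpha_w\Bigl(r^2+\xi_w-\frac{M_j(v)}D+\frac1D\sum_{h\ne a,j}\bigl(B_{hj}(v)w_h+B_{ha}(w)v_h\bigr)\Bigr),
\end{equation}
where $\alpha_w=1/(2rr_w-4/D)$ and $\xi_w=r_w^2+(4-M_a(w))/D$. We treat $r_w$, $\xi_w$ and $B_{ha}(w)$ as known coefficients. They do not depend on $Z$.

\textit{Step 2 (the coefficients).} For $w\in\Gamma_j$ with $j\ne a$, we claim:
\begin{itemize}
\item[(i)] $r_w$ and $\xi_w$ are $1+O(1/k)$. For $h\le k$ we have $B_{ha}(w)=-\one[w\sim s_h]+O(1/k)$, and for $h\in\{b,c\}$ we have $B_{ha}(w)=0$.
\item[(ii)] Negating two coordinates $w_l,w_{l'}$ changes $r_w$ and $\xi_w$ by $O(1/D)$. The same holds for $B_{ha}(w)$ if $h\ne l,l'$.
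\end{itemize}
The \emph{flip} of three gadgets negates, in each of them, the coordinates indexed by the other two. A flip $\theta$ is an automorphism of $Y$ that preserves $\bar\nu$. It satisfies $\|\bar\mu\circ\theta-\bar\mu\|_1\le6$ and $d(\mu)_{\theta w,\theta z}=d(\mu\circ\theta)_{wz}$. Let $\theta$ flip $\{j,l,l'\}$. Lemma~\ref{lem:stab} then gives the claims about $r_w$ and $\xi_w$. For $h\in\{b,c\}$, blindness gives $B_{ha}(w)=0$.

For $h\le k$, let $\theta'$ flip $\{h,a,b\}$ or $\{h,a,c\}$, chosen to avoid $j$. Pairing $z$ with $\theta'z$ gives
\[
B_{ha}(w)=-\one[w\sim s_h]\,d(\bar\mu)_{ws_h}+\sum_{z\in\Gamma_h,\ z\sim w,\ z_a=1}\bigl(d(\bar\mu)-d(\bar\mu\circ\theta')\bigr)_{wz}.
\]
The sum is $O(2^k/D)=O(1/k)$, which proves (i). If $h\neq l,l'$, then $\theta$ fixes $\Gamma_h$ pointwise, and $\bar\mu\circ\theta'-\bar\mu$ is supported on $\Gamma_h$. Replacing $w$ by $\theta w$ thus amounts to adding $\bar\mu\circ\theta-\bar\mu$ to every weight vector in the display. The first term changes by $O(1/D)$, and each summand by $O(1/D^2)$. This proves (ii).

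\textit{Step 3 (a linear system of bounded size).} Let $\langle\cdot\rangle_j$ be the uniform average over all $w\in\Gamma_j$ with $w_a=v_j$, whether deleted or not. Put
\[
m_j=\langle\bar d_{vw}\rangle_j,\qquad
\beta_{jl}=2^k\langle\bar d_{vw}\eta_{jl}w_l\rangle_j\quad(l\ne a,j),\qquad
y=\bar d_{vs_j}\quad(j\in Z).
\]
Then $M_j(v)=2^km_j-\one[j\in Z]\,y$ and $B_{jl}(v)=\beta_{jl}-\one[j\in Z]\,\eta_{jl}y$. Give an index the type $+$ if it lies in $Z$ and the type $-$ if it lies in $[k]\setminus Z$, and let $b,c$ be their own types. For fixed $t=|Z|$, symmetry shows that these unknowns depend only on the types of their indices.

Substituting \eqref{eq:local} into the three definitions gives one linear equation for each unknown. In each equation, the term of an index $h\le k$ other than $j,l$ depends only on the type of $h$, again by symmetry. The two types occur $t-i_+$ and $k-t-i_-$ times, where $i_\pm$ counts the indices of that type among $j,l$ (among $j$ alone for $m_j$ and $y$). The coefficients depend on $Z$ only through $r$ and these multiplicities. We now write $t=D\tau$ and let $(r,\tau)$ range over a compact subset of $\Omega$.

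\textit{Step 4 (the limit system).} Replace the unknown $m_+$ by $\sigma=2^k(m_+-m_-)$. Let $\approx$ denote equality up to an affine form in the unknowns whose coefficients are all $O(1/k)$. We claim that the system is
\begin{equation}\label{eq:system}
\begin{gathered}
\beta_{jl}\approx0,\qquad \sigma\approx0,\qquad 2rm_j\approx r^2+1-\tau\quad(j=-,b,c),\\
2ry\approx r^2+1+\tau(y+\beta_{++}-\beta_{-+}).
\end{gathered}
\end{equation}
Note that $\alpha_w=1/(2r)+O(1/k)$, that $M_j(v)/D\approx0$, and that all multiplicities are $O(D)$.
\begin{itemize}
\item For $\beta_{jl}$, the term $h=l$ occurs once and carries the factor $1/D$. In each other term, pair the vertices $w$ by negating $w_l$ together with a coordinate outside $\{a,h,l\}$. By (ii), the averaged coefficients are $O(1/D)$. Multiplying by $2^k$ gives $O(1/k)$.
\item For $m_j$, pairing in the same way gives $\langle\alpha_ww_h\rangle_j=O(1/D)$. For $h\le k$ we have $\langle B_{ha}(w)\rangle_j=-\frac12+O(1/k)$ by (i), and the corresponding $v_h$ sum to $2D\tau+O(k)$.
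\item For $\sigma$, compare the equations for $m_+$ and $m_-$. Both have $\langle\alpha_ww_h\rangle_j=O(1/D)$. Negating $w_a,w_b$ exchanges the two ranges of averaging, so the other averages differ by $O(1/D)$, by (ii). The multiplicities differ by one, and the values of $M_j(v)$ differ by $\sigma-y$. Multiplying the difference by $2^k$ gives $O(1/k)$.
\item For $y$, take $w=s_j$. Then $w_h=1$, and $B_{ha}(w)=O(1/k)$ because $S$ is independent. Also $B_{hj}(v)$ equals $\beta_{++}+y$ for $h$ of type $+$, and $\beta_{-+}$ for $h$ of type $-$.
\end{itemize}
The limit of \eqref{eq:system} is triangular and invertible on $\Omega$. So the exact system has a unique solution, rational in $(r,\tau)$. It is within $O(1/k)$ of $\beta_{jl}=\sigma=0$, $m_j=(r^2+1-\tau)/(2r)$, $y=Q$.

The points $(r(t),t/D)$ tend uniformly to $(1,0)\in\Omega$, and at these points the solution gives the true values. This includes the values of $t$ for which some types or pairs of types do not occur. The absent unknowns then have coefficient zero in the other equations of Step~3, so those equations form an invertible block.

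\textit{Step 5 (the two functions).} Substitute this solution into the identity $r^2=(2+\sum_jM_j(v))/D$, and define
\[
E_k=r^2-\frac2D-\frac{km_-+m_b+m_c}{k+2}-\tau(\sigma-y)=E+O(1/k).
\]
Define $F_{k,p}$ by averaging \eqref{eq:local}, with $w=u$, over all $Z$ of size $t$. Each $h\le k$ lies in a fraction $t/k$ of these sets, and $\sum_{h\le k}u_h=(2p-1)k$. So the term $\frac1D\sum_h$ becomes
\[
(2p-1)\Bigl(\tau(\beta_{+b}-y)+\bigl(\tfrac kD-\tau\bigr)\beta_{-b}\Bigr)
+\bigl(2\tau-\tfrac kD\bigr)\frac1k\sum_{h\le k}B_{ha}(u)+\frac{\beta_{cb}u_c}D.
\]
By (i), this is $-(2p-1)\tau Q-2p\tau+O(1/k)$. Hence $F_{k,p}=F_p+O(1/k)$.
\end{proof}

\begin{lemma}[Nonvanishing]\label{lem:nonzero}
For large $k$ we have $g(1)<0$, and $g(p)=O(|g(1)|)$ uniformly in $p$.
\end{lemma}

\begin{proof}
\textit{Step 1 (the limit curve).} We have $2r(2r-\tau)E=P$, where
\[
P=2r(r-1)(2r^2+r+1)+(r^2+4r+1)\tau-\tau^2.
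\]
Thus $P=0$ means $2\tau=r^2+4r+1\pm R$, with $R^2=(r^2+1)(17r^2+1)$. Since $P(r,2r)=4r^2(r^2+1)$, every zero of $P$ with $\Re r>0$ lies in $\Omega$.

For real $r$ take $R>0$ and put $T(r)=\frac12(r^2+4r+1-R)$. Then $T''<0$, because
\[
R^3R''=578r^6+918r^4+102r^2+18>2(9r^2+1)R^2\ge2R^3.
\]
As $T(0)=T(1)=0$, the function $T$ has a nondegenerate maximum $\tau_*>0$ at some $r_*\in(0,1)$. We have $\tau_*<2r_*$ because $T'(0)=2$. We have $\tau_*<\frac12$ because $R^2-(r^2+4r)^2=r^2(4r-1)^2+r^2+1>0$.

At $(r_*,\tau_*)$ we have $\partial_rE=0\ne\partial_\tau E$. Also $Q>1>r$ there, so $\partial_rQ=2(r-Q)/(2r-\tau)<0$. The identity $F_1=2r^2+(2\tau-1)Q-2E$ now gives
\begin{equation}\label{eq:slope}
\partial_rF_1(r_*,\tau_*)>0.
\end{equation}

\textit{Step 2 (the branch through $r=1$).} On $P=0$, real $r$ forces real $\tau$. If $r=\mathrm ix$ with $x>0$, then $R^2=17x^4-18x^2+1>-16x^2$, which forces $\Im\tau>0$. So the number of roots $r$ in the open first quadrant, with multiplicity, is constant on $\Im\tau<0$.

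At $\tau=0$ the roots are $0$, $1$ and two numbers with negative real part. Since $T'(0)>0>T'(1)$, only the root $1$ enters the quadrant as $\tau$ moves downward. There is therefore exactly one such root $\rho(\tau)$, and it is simple. On $(-\infty,\tau_*)$ it joins the inverse of the decreasing function $T|_{(r_*,\infty)}$. By reflection, $\rho$ extends holomorphically to $\mathbb C\setminus[\tau_*,\infty)$, as a simple root with $\Re\rho>0$ and $\rho(0)=1$.

\textit{Step 3 (the branch for finite $k$).} Near $(r_*,\tau_*)$, the zeros of $E_k$ form a graph $\tau=T_k(r)$, where $T_k\to T$ uniformly on a complex neighborhood of $r_*$. Since $T''(r_*)<0$, we can write $T_k=\tau_k-\zeta_k^2$. Here the $\tau_k$ are real and tend to $\tau_*$. The maps $\zeta_k$ are conformal, are real and increasing on the real axis, and converge to a conformal map.

Fix a small $\epsilon>0$. For $|\tau-\tau_*|<3\epsilon$ and $\tau\notin[\tau_k,\infty)$, put
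\[
\rho_k(\tau)=\zeta_k^{-1}\bigl(\sqrt{\tau_k-\tau}\bigr).
\]
On the compact set where $|\tau|\le\tau_*+\epsilon$ and $|\tau-\tau_*|\ge2\epsilon$, let $\rho_k(\tau)$ be the unique zero of $E_k(\cdot,\tau)$ near $\rho(\tau)$, given by Rouch\'e's theorem. Both definitions tend to $\rho$ on the overlap, so they agree there. Thus $\rho_k$ is holomorphic on the disc $|\tau|\le\tau_*+\epsilon$ slit along $[\tau_k,\tau_*+\epsilon]$, and its graph stays in a fixed compact subset of $\Omega$. Uniqueness also gives $\rho_k(t/D)=r(t)$.

\textit{Step 4 (Rice's integral).} Put $f_p(\tau)=F_{k,p}(\rho_k(\tau),\tau)$ and $\omega(\tau)=\prod_{t=0}^k(\tau-t/D)$. Integrate $f_p/\omega$ around the slit disc. The function $f_p$ is uniformly bounded and $k^2/D\to0$, so the residue theorem and Lemma~\ref{lem:interp} give
\begin{equation}\label{eq:rice}
\frac{D^k}{k!}\,g(p)=\frac1\pi\int_{\tau_k}^{\tau_*+\epsilon}\frac{\Im f_p(x+\mathrm i0)}{\omega(x)}\,dx+O\bigl((\tau_*+\epsilon)^{-k}\bigr).
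\end{equation}
On the slit, $-\Im\rho_k(x+\mathrm i0)$ lies between two positive constant multiples of $\sqrt{x-\tau_k}$. By \eqref{eq:slope}, so does $-\Im f_1(x+\mathrm i0)$ when $\epsilon$ is small. For every $p$ we have $\Im f_p(x+\mathrm i0)=O(\sqrt{x-\tau_k})$.

Let $J_k=\int_{\tau_k}^{\tau_*+\epsilon}\sqrt{x-\tau_k}\,\omega(x)^{-1}dx$. Since $0<\omega(x)\le x^{k+1}$ on the slit, $J_k$ is at least a positive constant times $(\tau_*+\epsilon/2)^{-k}$. It therefore dominates the error in \eqref{eq:rice}. So the right side of \eqref{eq:rice} is $O(J_k)$ for every $p$, and is negative and of exact order $J_k$ for $p=1$.
\end{proof}

\subsection{CFI Staircase Theorem}

\begin{theorem}\label{thm:main}
There is a constant $k_0$ such that $\Delta^k$-DRESS separates $\mathrm{CFI}(K_{k+3})$ from $\mathrm{CFI}'(K_{k+3})$ for $k=0$ and for every $k\ge k_0$.
\end{theorem}

\begin{proof}
The case $k=0$ is in Proposition~\ref{prop:premise}. Let $k$ be large. By cancellation, $\Phi_{\mu^\pm}(\bar d)=\bar d\pm q$, where $q$ is supported on edges between free gadgets. Suppose that $u\in\Gamma_b$ and $u'\in\Gamma_c$ are adjacent, with $pk$ and $p'k$ neighbors in $S$. Their common neighbors $w\in\Gamma_a$ have $w_b=u_a$ and $w_c=u'_a$, so
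\[
q_{uu'}=\frac{u_au'_a\,\bigl(g(p)+g(p')\bigr)}{2Dr_ur_{u'}}.
\]
The other pairs of free gadgets are symmetric. On a core edge of $G^\pm$ we have $p=p'=1$. There $u_au_c=u'_au'_b=\pm1$ and $u_c=u'_b$, so $u_au'_a=1$. By Lemma~\ref{lem:nonzero}, $q$ is negative on these edges, with absolute value at least a fixed fraction of $\|q\|_\infty$.

Let $\delta=d^\pm-\bar d$, and take $L$ at $\nu^\pm$. The second derivatives of $\Phi$ are bounded, so
\[
\delta=\Phi_{\mu^\pm}(d^\pm)-\Phi_{\mu^\pm}(\bar d)\pm q=L\delta\pm q+O(k\|\delta\|_\infty/D).
\]
The free gadgets make up a fraction $O(1/k)$ of each neighborhood, so \eqref{eq:L} gives $Lq=O(\|q\|_\infty/k)$. As $(I-L)^{-1}$ is bounded, we obtain $\delta=\pm q+O(\|q\|_\infty/k)$.

Hence $d^+<\bar d$ on the core edges of $G^+$, and $d^->\bar d$ on the core edges of $G^-$. Since $\bar d$ is constant on core edges, Lemma~\ref{lem:min} shows that the smallest DRESS value of $G^+\setminus S$ is below that of $G^-\setminus S$. Lemma~\ref{lem:card} completes the proof.
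\end{proof}

\section{Discussion}

\paragraph{Precision.} Theorem~\ref{thm:main} concerns exact values. By \eqref{eq:rice}, the two minima differ by only $2^{-k^2+O(k)}$. A fixed numerical tolerance will not detect this difference for large $k$.

\paragraph{The other side of the staircase.} If $n\ge k+4$, every card has at least four free gadgets. The cancellation argument in Lemma~\ref{lem:card} then shows, for every $k$, that $\Delta^k$-DRESS does not separate $X_n$ from $X_n'$. This proves the negative entries of the table in \cite{source}.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Does Theorem~\ref{thm:main} hold with $k_0=1$?} The experiments in \cite{dress} support the cases $k\le3$. An explicit $k_0$ would leave a specified finite list of card pairs to check.
\item \textbf{Is there an algebraic proof that $g$ does not vanish?} It could replace the longest part of the argument.
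\end{enumerate}

\section{Conclusion}

Both proofs turn on a single well-chosen deletion.
\begin{itemize}
\item \textbf{For invariants at least as strong as $2$-WL}, deleting a clique proves the staircase at every depth in a few lines.
\item \textbf{For DRESS}, which is not such an invariant, deleting an independent set proves it at all sufficiently large depths.
\end{itemize}

\end{document}
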